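\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}

\title{Variational Actor-Critic without Double Sampling\\ or Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational actor-critic objective penalizes the squared Bellman residual, which in general cannot be estimated from one next state per sample. We replace this penalty by an isotonic regression of the temporal difference errors on differences of critics. Realizability of the value functions then suffices, for arbitrary finite classes, provided that the dynamics preserve the set of distributions whose density with respect to the data is at most $C$. With effective horizon $H$, the method reaches accuracy $\eps$ from $\tilde O(CH^3/\eps^2)$ off-policy transitions, which is optimal even when double sampling is allowed. If only the optimal $Q$-function is realizable, $\tilde O(CH^5/\eps^2)$ transitions suffice, and we prove a matching lower bound. The previous bound was $\tilde O(C^2H^{12}/\eps^4)$, under a stronger coverage assumption. The results extend to $L^p$ densities and give dimension-free guarantees for a class of nonlinear systems with Gaussian noise.
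\end{abstract}

\section{Introduction}

Let $(\mathbb S,\mathbb A,P,r,\g)$ be a discounted Markov decision process (MDP) with a measurable state space $\mathbb S$, a finite action space $\mathbb A$, rewards in $[0,1]$ and a known initial distribution $\rho$. We write $x=(s,a)$ for a state-action pair and $H=1/(1-\g)$ for the effective horizon. A \emph{critic} is a measurable function $f:\mathbb S\times\mathbb A\to[0,H]$. For a stationary policy $\pi$, set
\[
f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad f(s,\star)=\max_af(s,a),\qquad f(\rho,\pi)=\E_{s\sim\rho}f(s,\pi).
\]
When $\pi$ is a policy or the symbol $\star$, the temporal difference (TD) error and the Bellman residual are
\begin{equation}\label{eq:td}
D^\pi_f(x,s')=f(x)-r(x)-\g f(s',\pi),\qquad \ell^\pi_f(x)=\E_{s'\sim P(\cdot|x)}D_f^\pi(x,s').
\end{equation}
Both take values in $[-H,H]$. The residual $\ell^\pi_f$ vanishes at the action value function $f=Q^\pi$, and $\ell_f^\star$ vanishes at the optimal one, $f=Q^*$. The return of $\pi$ is $J(\pi)=Q^\pi(\rho,\pi)$, and $\pi^*$ denotes an optimal policy.

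In off-policy reinforcement learning (RL), the learner receives $n\ge2$ independent transitions $(x_i,r(x_i),s_i')$ with $x_i\sim\mu$ and $s_i'\sim P(\cdot|x_i)$. Neither $\mu$ nor $P$ is known. The learner also has a class $\F$ of critics and a class $\Pi$ of policies. We take both to be finite and measure their complexity by the logarithm of their size. Unless indicated otherwise, $\E$ refers to one such transition and $\|\cdot\|$ is the norm of $L^2(\mu)$.

Zhu and Ying \cite{ZY} proposed to train the actor and the critic on a single objective. Up to the choice of the linear term, its unregularized $Q$-form is
\begin{equation}\label{eq:ZY}
\min_{f,\pi}\ -f(\rho,\pi)+\frac\beta2\|\ell_f^\pi\|^2 .
\end{equation}
The appeal of \eqref{eq:ZY} is that it asks no more of $\F$ than supervised learning would, namely that $\F$ contain the functions to be learned. This is called \emph{realizability}. Its drawback is the \emph{double sampling} problem \cite{Baird}: an unbiased estimate of $\ell_f^\pi(x)^2$ needs two independent successors of $x$. The theory in \cite{ZY} concerns tabular models with known transitions, and their model-free algorithm imitates the second successor by an approximation \cite{BFF} that relies on smooth dynamics.

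Actor-critic methods are by now well understood for tabular models; see for example \cite{HC}. With function approximation, the standard ways around double sampling give up the appeal of \eqref{eq:ZY}. One assumes \emph{Bellman completeness}, that is, closure of $\F$ under the Bellman operators \cite{ASM,SBEED,CJ,XCJMA,GM,Fan}, or one assumes a second class that represents density ratios \cite{Algae,XJ20,Zhan}. Completeness can be destroyed by adding a single function to $\F$. Some extra assumption is unavoidable. Confirming a conjecture of \cite{CJ}, Foster, Krishnamurthy, Simchi-Levi and Xu \cite{FKSX} showed that realizability does not suffice under \emph{concentrability}, which bounds the densities of the distributions reachable from $\rho$.

The main positive result is due to Xie and Jiang \cite{XJ}. They assume
\begin{equation}\label{eq:XJ}
\mu(a|s)\ge 1/C_A,\qquad P(ds'|x)\le C_S\,\mu(ds')\ \text{ for all }x,\qquad \rho(ds)\le C_S\,\mu(ds),
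\end{equation}
and set $C=C_SC_A$. If $Q^*\in\F$, their tournament finds an $\eps$-optimal policy from $\tilde O(C^2H^{12}\eps^{-4}\log|\F|)$ samples. Jia, Rakhlin, Sekhari and Wei \cite{JRSW} adapted this tournament to policy evaluation and related its complexity to an aggregated model. Rates of order $\eps^{-2}$ are known under conditions that couple $\F$ with the dynamics, such as a bounded degree of incompleteness \cite{Zanette} or the invertibility of certain TD matrices \cite{Liu}. To our knowledge, it has remained open whether realizability and a condition on the data alone give the rate $\eps^{-2}$, and what the absence of completeness really costs.

\medskip\noindent{\bf Contributions.}
We replace $\|\ell_f^\pi\|^2$ in \eqref{eq:ZY} by a \emph{monotone residual}, which is computed from single transitions and from $\F$ itself. We also weaken \eqref{eq:XJ} to \emph{stable coverage}: the set of distributions with density at most $C$ contains the initial distribution and is mapped into itself by one transition. The resulting sample sizes, with logarithmic factors omitted, are as follows.
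\begin{center}
\begin{tabular}{lllll}
\toprule
&Realizability&Coverage&Upper bound&Lower bound\\
\midrule
\cite{XJ}&$Q^*$&\eqref{eq:XJ}&$C^2H^{12}/\eps^4$&\\
Thms.~\ref{thm:greedy}, \ref{thm:lb2}&$Q^*$&stable, all policies&$CH^5/\eps^2$&$CH^5/\eps^2$\\
Thms.~\ref{thm:ac}, \ref{thm:lb1}&$Q^\pi$, $\pi\in\Pi$&stable, one policy&$CH^3/\eps^2$&$CH^3/\eps^2$\\
\bottomrule
\end{tabular}
\end{center}
Both lower bounds hold under \eqref{eq:XJ}. The one in the last row also holds with double sampling, so a second successor is of essentially no statistical value to an actor-critic method. When only $Q^*$ is realizable the situation is different. With completeness, $\tilde O(CH^4/\eps^2)$ samples suffice \cite{XJ20}, so dropping it costs at least a factor $H$.

The upper bounds allow misspecified classes. All four theorems extend to densities bounded in $L^p$, $p\ge2$, with $C$ replaced by $CH^{1/(p-1)}$. This covers systems with Gaussian noise in any dimension for which \eqref{eq:XJ} fails.

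The results are statistical. Our algorithms take time polynomial in $|\F|$ and $|\Pi|$, which is practical for choosing among trained candidates but not for searching a large parametric class.

\medskip\noindent{\bf Contents.}
Section \ref{sec:alg} defines stable coverage and presents the algorithms. Section \ref{sec:upper} proves the error estimates, and Section \ref{sec:lower} proves the lower bounds. Two elementary proofs are deferred to the appendices.

\section{Variational Actor-Critic with a Monotone Residual}\label{sec:alg}

Section \ref{sec:cov} shows that, under stable coverage, the error of a critic is exposed by a monotone function of that error. Section \ref{sec:free} turns this observation into an objective function.

\subsection{Stable coverage}\label{sec:cov}

Fix $p\in[2,\infty]$ and $C\ge1$. Let
\[
\W=\{w\ge0:\ \E w=1,\ \E w^p\le C^{p-1}\},\qquad M=CH^{1/(p-1)} .
\]
For $p=\infty$ the last constraint reads $w\le C$, and $M=C$. Every $w\in\W$ satisfies
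\begin{equation}\label{eq:moments}
\E w^2\le C\le M,\qquad \E\big[w^2\one_{w>M}\big]\le M/H .
\end{equation}
The first bound is Jensen's inequality under the probability measure $w\mu$. The second is trivial for $p=\infty$, and otherwise follows from $w^2\one_{w>M}\le w^p/M^{p-2}$.

Let $\rho^\pi$ be the law of $(s,a)$ with $s\sim\rho$ and $a\sim\pi(\cdot|s)$. Let $P^\pi(\cdot|x)$ be the law of $(s',a')$ with $s'\sim P(\cdot|x)$ and $a'\sim\pi(\cdot|s')$. All densities are taken with respect to $\mu$.

\begin{definition}[Stable coverage]
A policy $\pi$ is \emph{$(p,C)$-covered} if $\rho^\pi$ has a density in $\W$, and $(w\mu)P^\pi$ has a density in $\W$ for every $w\in\W$. The symbol $\star$ is $(p,C)$-covered if every policy is.
\end{definition}

The definition does not involve $\F$. Concentrability asks that one orbit, the one starting at $\rho^\pi$, stay in $\W$. Stable coverage asks that $\W$ be invariant.

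\begin{proposition}\label{prop:ex}
Suppose that $\rho^\pi$ has a density in $\W$. Each of the following conditions implies that $\pi$ is $(p,C)$-covered.
\begin{enumerate}
\item[(i)] Every $P^\pi(\cdot|x)$ has a density in $\W$.
\item[(ii)] $\mu P^\pi=\mu$.
\item[(iii)] $p=2$, and there are $q>2$ and $K$ with $K^{2q/(q-2)}\le C$ such that $\|P^\pi g\|_{L^q(\mu)}\le K\|g\|$ for all bounded $g$.
\end{enumerate}
In particular, \eqref{eq:XJ} implies that every policy is $(\infty,C_SC_A)$-covered. Next, consider the system on $\mathbb R^d$ given by
\begin{equation}\label{eq:gauss}
s'=\sqrt{1-\kappa^2}\,s+b(s,a)+\kappa\,\omega,\qquad\omega\sim N(0,I_d),\quad 0<\kappa<1,
\end{equation}
where $b$ is any measurable map with $|b|\le B$. If $\rho$ and the state marginal of $\mu$ equal $N(0,I_d)$, and $\mu(a|s)\ge1/C_A$, then every policy is $(2,C)$-covered with $C=(C_Ae^{2B^2/\kappa^2})^{4/\kappa^2}$.
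\end{proposition}

The proof is in Appendix \ref{app:ex}. For \eqref{eq:gauss}, the constant $C$ does not depend on $d$, while $C_S=\infty$ already for $d=1$.

We measure errors with the functional
\[
R(g)=\sup_{w\in\W}\E[wg],
\]
which is monotone and subadditive. For $p=\infty$ it is the conditional value at risk of $g$ \cite{RU}.

\begin{lemma}\label{lem:mono}
For every bounded $g$ there is a nondecreasing $h_0:\mathbb R\to[0,\infty)$ such that $w=h_0(g)$ belongs to $\W$ and $\E[wg]=R(g)$. For this $w$ and every $(p,C)$-covered policy $\pi$,
\begin{equation}\label{eq:key}
\E\big[w\,(g-\g P^\pi g)\big]\ge R(g)/H .
\end{equation}
\end{lemma}

\begin{proof}
The function $h_0$ is constructed in Appendix \ref{app:mono}. Let $w'\in\W$ be the density of $(w\mu)P^\pi$. Then $\E[wP^\pi g]=\E[w'g]\le R(g)=\E[wg]$, which gives \eqref{eq:key}.
\end{proof}

For $g=f-Q^\pi$ we have $g-\g P^\pi g=\ell_f^\pi$. The left side of \eqref{eq:key} is then $\E[wD_f^\pi]$, which is linear in the TD error and needs only one successor. Moreover, if $Q^\pi\in\F$, then $w$ is a monotone function of the difference of two members of $\F$. It is therefore enough to search over such weights, although they need not resemble the residual or any occupancy measure.

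\subsection{Model-free algorithm}\label{sec:free}

Let $k=\lceil\log_2n\rceil$ and $\Lambda=\{2^{-j}/H:1\le j\le k+1\}$. Given $f\in\F$ and $\pi$, a \emph{test} is a triple $(f',\sigma,\lambda)\in\F\times\{\pm1\}\times\Lambda$. With $D=D^\pi_f$, it defines
\begin{equation}\label{eq:test}
g=\sigma(f-f')+\lambda f^2,\qquad \xi=(\sigma+2\lambda f)D .
\end{equation}
Note that $|\xi|\le2|D|$. The terms containing $\lambda$ will control the variance of $D$. We write $g_i,\xi_i,D_i$ for the values at the $i$-th sample. The \emph{monotone residual} is
\begin{equation}\label{eq:L}
L(f,\pi)=\max_{(f',\sigma,\lambda)}\ \max_{h}\ \frac1n\sum_{i=1}^n\Big[h(g_i)\,\xi_i-2h(g_i)^2\,(D_i^2+H)\Big],
\end{equation}
where $h$ ranges over the nondecreasing functions from $\mathbb R$ to $[0,1/(4H)]$. Taking $h=0$ shows that $L\ge0$.

The inner maximum is a weighted isotonic regression, which is solved by sorting, pooling adjacent violators and clipping. Algorithm \ref{alg} summarizes the computation. It uses neither $\mu$, $p$ nor $C$.

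\begin{algorithm}
\caption{Monotone residual $L(f,\pi)$}\label{alg}
\begin{algorithmic}[1]
\STATE $D_i\gets f(x_i)-r(x_i)-\g f(s_i',\pi)$ and $v_i\gets D_i^2+H$ for $i=1,\dots,n$
\FOR{each test $(f',\sigma,\lambda)$}
\STATE compute $g_i$ and $\xi_i$ from \eqref{eq:test}
\STATE fit $\xi_i/(4v_i)$ by a nondecreasing function of $g_i$, by least squares with weights $v_i$
\STATE clip the fitted values $h_i$ to $[0,1/(4H)]$ and record $\frac1n\sum_i(h_i\xi_i-2h_i^2v_i)$
\ENDFOR
\RETURN the largest recorded value
\end{algorithmic}
\end{algorithm}

We study three variants, where $\beta>0$ is a prefactor.
\begin{itemize}
\item The \emph{joint} method is the direct analogue of \eqref{eq:ZY}. It returns the policy $\hat\pi$ of a minimizer of $-f(\rho,\pi)+\beta L(f,\pi)$ over $\F\times\Pi$.
\item The \emph{pessimistic} method returns a maximizer $\hat\pi\in\Pi$ of $\min_{f\in\F}[f(\rho,\pi)+\beta L(f,\pi)]$.
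\item The \emph{greedy} method takes a minimizer $\hat f$ of $L(f,\star)$ over $\F$ and returns a policy $\hat\pi$ that is greedy for $\hat f$. For this method we set $\Pi=\{\star\}$.
\end{itemize}

\begin{remark}
Several ingredients come from earlier work. Testing the residual against auxiliary functions goes back to \cite{ASM}; see also \cite{SBEED,ZW}. Building the tests from pairs of critics is the idea of \cite{XJ}. That paper estimates a residual on each of about $\eps^{-2}$ cells of a grid in the values of $(f,f')$, which is the origin of its rate $\eps^{-4}$. The pessimistic max-min form is from \cite{XCJMA}. Isotonic regression is used in \cite{vdLK} to calibrate a single value predictor. Our term $\lambda f^2$ plays the role of the law of total variance in \cite{AMK}. What is new is the use of the inequality \eqref{eq:key}, and of its variance-sensitive form below, to show that monotone tests suffice.
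\end{remark}

\section{Error Estimates}\label{sec:upper}

Fix a confidence level $\delta\in(0,1)$ and put
\[
\Gamma=\log\frac{2|\Pi||\F|^2(k+1)^2}{\delta},\qquad \iota=\frac{(k+2)\Gamma}{n}.
\]
Thus $\iota=\tilde O(\log(|\F||\Pi|/\delta)/n)$. Lemma \ref{lem:var} strengthens \eqref{eq:key} by a variance term. Lemma \ref{lem:upper} shows that $L$ is small when the true residual is small. Lemma \ref{lem:lower} shows that a critic with small $L$ is close to every critic with a small true residual. The theorems in Sections \ref{sec:ac} and \ref{sec:greedy} follow by combining the last two.

\begin{lemma}\label{lem:var}
Let $\pi$, a policy or $\star$, be $(p,C)$-covered. Let $f,f'$ be any critics, $\sigma\in\{\pm1\}$ and $0\le\lambda\le1/(2H)$. Define $g,\xi$ by \eqref{eq:test}, and let $w=h_0(g)$ be given by Lemma \ref{lem:mono}. Then
\[
\E[w\xi]\ \ge\ \frac{R(\sigma(f-f'))}{H}-\sqrt C\,\|\ell^\pi_{f'}\|+\lambda\,\E[wD^2]-\lambda H .
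\]
\end{lemma}

\begin{proof}
Write $u=f(s',\pi)$, $u'=f'(s',\pi)$ and $y=r(x)+\g u$, so that $D=f(x)-y$. Then
\[
\xi-\lambda D^2=\sigma D+\lambda\big(f(x)^2-y^2\big).
\]
Since $y=(1-\g)Hr(x)+\g u$, convexity gives $y^2\le H+\g u^2$. Also $D=D^\pi_{f'}+(f-f')(x)-\g(u-u')$. Hence
\begin{equation}\label{eq:pointwise}
\xi-\lambda D^2\ \ge\ \sigma D^\pi_{f'}+g(x)-\g\big[\sigma(u-u')+\lambda u^2\big]-\lambda H .
\end{equation}
We claim that the bracket is at most $g(s',\bar\pi)$ for a covered policy $\bar\pi$.
\begin{itemize}
\item If $\pi$ is a policy, take $\bar\pi=\pi$ and apply Jensen's inequality to $u^2$.
\item If $\pi=\star$ and $\sigma=1$, take $\bar\pi$ deterministic and greedy for $f$. Then $u=f(s',\bar\pi)$ and $u'\ge f'(s',\bar\pi)$.
\item If $\pi=\star$ and $\sigma=-1$, take $\bar\pi$ deterministic and greedy for $f'$. Then $u'=f'(s',\bar\pi)$ and $u\ge f(s',\bar\pi)$, and the map $z\mapsto-z+\lambda z^2$ is nonincreasing on $[0,H]$.
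\end{itemize}
Now multiply \eqref{eq:pointwise} by $w(x)$ and take expectations. By \eqref{eq:moments}, $|\E[wD^\pi_{f'}]|=|\E[w\ell^\pi_{f'}]|\le\sqrt C\|\ell^\pi_{f'}\|$. By \eqref{eq:key} and the monotonicity of $R$,
\[
\E[w(g-\g P^{\bar\pi}g)]\ge R(g)/H\ge R(\sigma(f-f'))/H.\qedhere
\]
\end{proof}

The class of monotone functions is infinite dimensional. The next lemma shows that maximizing over it nevertheless costs only a factor $\log n$. It needs no coverage assumption.

\begin{lemma}\label{lem:upper}
Fix $f\in\F$ and $\pi\in\Pi$. With probability at least $1-(2|\F|k(k+1)+1)e^{-\Gamma}$,
\begin{equation}\label{eq:upper}
L(f,\pi)\le\|\ell_f^\pi\|^2/H+\iota .
\end{equation}
\end{lemma}

\begin{proof}
Fix a test and write $\ell_i=\ell_f^\pi(x_i)$. Condition on $x_1,\dots,x_n$, and relabel the samples so that $g_1\ge\dots\ge g_n$. The successors $s_i'$ remain independent. The conditional mean $\bar\xi_i$ of $\xi_i$ satisfies $|\bar\xi_i|\le2|\ell_i|$.

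For an admissible $h$, put $h_i=h(g_i)$. The $i$-th term of \eqref{eq:L} is at most
\begin{equation}\label{eq:split}
\big[h_i(\xi_i-\bar\xi_i)-2h_i^2D_i^2\big]+\big[2h_i|\ell_i|-2h_i^2H\big].
\end{equation}
The second bracket is at most $T_i=\min\{\ell_i^2/(2H),\,1/2\}$.

For the first bracket, define
\[
S(u)=\max_{0\le j\le n}\ \sum_{i\le j}\big(\xi_i-\bar\xi_i-4uD_i^2\big),
\]
which is nonincreasing in $u$. Since $h$ is monotone, each set $\{i:h_i>u\}$ is an initial segment of $\{1,\dots,n\}$. Therefore
\begin{align*}
\sum_i\big[h_i(\xi_i-\bar\xi_i)-2h_i^2D_i^2\big]
&=\int_0^{1/(4H)}\sum_{i:\,h_i>u}\big(\xi_i-\bar\xi_i-4uD_i^2\big)\,du\\
&\le\int_0^{1/(4H)}S(u)\,du .
\end{align*}
For $0<u\le1/(4H)$ we have $|u\xi_i|\le1/2$. The inequality $e^{z-z^2}\le1+z$, valid for $|z|\le1/2$, gives
\[
\E\Big[e^{u(\xi_i-\bar\xi_i)-4u^2D_i^2}\,\Big|\,x_1,\dots,x_n\Big]\le(1+u\bar\xi_i)e^{-u\bar\xi_i}\le1 .
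\]
By the maximal inequality for nonnegative supermartingales, $S(u)\le\Gamma/u$ with probability at least $1-e^{-\Gamma}$. Apply this at $u_j=2^{-j}/(4H)$ for $j=1,\dots,k$. Each interval $[u_j,2u_j]$ then contributes at most $\Gamma$ to the integral. The interval $[0,u_k]$ contributes at most $4Hnu_k\le1$. A union bound over the $2|\F|(k+1)$ tests bounds the sum of the first brackets by $k\Gamma+1$, for all tests and all $h$.

Finally, remove the conditioning. The $T_i$ do not depend on the test, and in the original order they are i.i.d.\ in $[0,1]$. Hence $\E e^{T_i}\le e^{2\E T_i}$, and with probability at least $1-e^{-\Gamma}$ we have $\sum_iT_i\le n\|\ell_f^\pi\|^2/H+\Gamma$. Adding the two parts of \eqref{eq:split} and using $\Gamma\ge1$ proves \eqref{eq:upper}.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $f,f'\in\F$, $\sigma\in\{\pm1\}$ and a $(p,C)$-covered $\pi\in\Pi$. With probability at least $1-e^{-\Gamma}$,
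\begin{equation}\label{eq:lower}
R(\sigma(f-f'))\le H\sqrt C\,\|\ell^\pi_{f'}\|+\sqrt{150\,MH^3\,\big(L(f,\pi)+\iota\big)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=R(\sigma(f-f'))/H-\sqrt C\|\ell_{f'}^\pi\|$. This number is deterministic and at most $1$. We must show that $\Delta\le\sqrt{150MH(L(f,\pi)+\iota)}$. This is clear if $\Delta<5/(2n)$, so assume otherwise. Then there is $\lambda\in\Lambda$ with $\Delta/10\le\lambda H\le\Delta/5$.

Consider the test $(f',\sigma,\lambda)$ and the weight $w=h_0(g)$ of Lemma \ref{lem:mono}. Set
\[
b=\frac{\lambda}{10M},\qquad\psi=\min\Big\{bw,\frac1{4H}\Big\},\qquad v=D^2+H,\qquad Y=\psi\xi-2\psi^2v .
\]
Since $\psi$ is an admissible function of $g$, we have $L(f,\pi)\ge\frac1n\sum_iY_i$.

From $\psi|\xi|\le1/2$, $\psi^2v\le1/8$ and $|\xi|\le2\sqrt v$, we get $|Y|\le1$ and $Y^2\le8\psi^2v$. Hence
\[
\E e^{-Y}\le1-\E Y+\E Y^2\le\exp\big(-\E[\psi\xi-10\psi^2v]\big).
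\]
By Markov's inequality, with probability at least $1-e^{-\Gamma}$,
\begin{equation}\label{eq:pop}
L(f,\pi)+\iota\ \ge\ \E[\psi\xi-10\psi^2v].
\end{equation}

It remains to bound the right side. Since $bM\le1/(4H)$, the truncation in $\psi$ acts only where $w>M$. Together with $z-\frac1{4H}\le Hz^2$, this gives $0\le bw-\psi\le Hb^2w^2\one_{w>M}$. By $|\xi|\le2H$, \eqref{eq:moments} and Lemma \ref{lem:var},
\[
\E[\psi\xi]\ge b\,\E[w\xi]-2b^2MH\ge b\Delta+10b^2M\,\E[wD^2]-12b^2MH .
\]
Splitting according to whether $w\le M$, and using \eqref{eq:moments} again,
\[
\E[\psi^2v]\le b^2\Big(M\,\E[wD^2]+H^2\,\E[w^2\one_{w>M}]+H\,\E w^2\Big)\le b^2M\big(\E[wD^2]+2H\big).
\]
The terms $\E[wD^2]$ cancel in \eqref{eq:pop}, and we obtain
\[
L(f,\pi)+\iota\ge b\Delta-32b^2MH=\frac{\lambda H\,(\Delta-3.2\,\lambda H)}{10MH}.
\]
The numerator is concave in $\lambda H$, and it is at least $0.068\,\Delta^2$ at both ends of $[\Delta/10,\Delta/5]$. Hence the right side is at least $\Delta^2/(150MH)$.
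\end{proof}

The failure probabilities in Lemmas \ref{lem:upper} and \ref{lem:lower}, summed over all $f,f',\sigma,\pi$, are at most
\[
|\Pi||\F|\big(2|\F|k(k+1)+1+2|\F|\big)e^{-\Gamma}\le\delta.
\]
In the two proofs below we work on the event where all instances of \eqref{eq:upper} and \eqref{eq:lower} hold.

\subsection{Estimate for the joint and pessimistic methods}\label{sec:ac}

Suppose that for every $\pi\in\Pi$ there is $f_\pi\in\F$ with
\begin{equation}\label{eq:real}
\|\ell^\pi_{f_\pi}\|\le\zeta,\qquad|f_\pi(\rho,\pi)-J(\pi)|\le H\zeta .
\end{equation}
This holds if $\|f_\pi-Q^\pi\|_\infty\le\zeta/2$. In particular, realizability gives $\zeta=0$, and an infinite class of critics may be replaced by a finite net.

\begin{theorem}\label{thm:ac}
Assume \eqref{eq:real}. With probability at least $1-\delta$, the output $\hat\pi$ of the pessimistic method satisfies, for every $(p,C)$-covered $\pi\in\Pi$,
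\begin{equation}\label{eq:ac}
J(\pi)-J(\hat\pi)\le3H\sqrt C\,\zeta+\beta\Big(2\iota+\frac{\zeta^2}H\Big)+\frac{38MH^3}{\beta}.
\end{equation}
If all policies in $\Pi$ are $(p,C)$-covered, the joint method satisfies the same bound.

For $\zeta=0$ and $\beta=\sqrt{19MH^3/\iota}$, the right side is at most $18\sqrt{MH^3\iota}$. Accuracy $\eps$ is then reached with
\[
n=\tilde O\Big(\frac{MH^3\log(|\F||\Pi|/\delta)}{\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
Put
\[
e_1=H\zeta+H\sqrt C\zeta+\beta\iota+\frac{38MH^3}\beta,\qquad e_2=H\zeta+\beta\Big(\frac{\zeta^2}H+\iota\Big).
\]
Their sum is at most the right side of \eqref{eq:ac}.

If $\pi$ is covered, then $\rho^\pi$ has a density in $\W$, so $|f(\rho,\pi)-f_\pi(\rho,\pi)|\le\max_\sigma R(\sigma(f-f_\pi))$. Apply \eqref{eq:lower} with $f'=f_\pi$, together with $\sqrt{yz}\le\beta y+z/(4\beta)$. This gives
\begin{equation}\label{eq:a}
|f(\rho,\pi)-J(\pi)|\le\beta L(f,\pi)+e_1\qquad\text{for all $f\in\F$ and all covered }\pi\in\Pi .
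\end{equation}
By \eqref{eq:upper} and \eqref{eq:real},
\begin{equation}\label{eq:b}
|f_\pi(\rho,\pi)-J(\pi)|+\beta L(f_\pi,\pi)\le e_2\qquad\text{for all }\pi\in\Pi .
\end{equation}
For the pessimistic method, we use \eqref{eq:a} at $\pi$ and \eqref{eq:b} at $\hat\pi$:
\[
J(\pi)-e_1\le\min_f\big[f(\rho,\pi)+\beta L(f,\pi)\big]\le\min_f\big[f(\rho,\hat\pi)+\beta L(f,\hat\pi)\big]\le J(\hat\pi)+e_2 .
\]
For the joint method with minimizer $(\hat f,\hat\pi)$, we use \eqref{eq:b} at $\pi$ and \eqref{eq:a} at $\hat\pi$:
\[
J(\pi)-e_2\le f_\pi(\rho,\pi)-\beta L(f_\pi,\pi)\le\hat f(\rho,\hat\pi)-\beta L(\hat f,\hat\pi)\le J(\hat\pi)+e_1 .\qedhere
\]
\end{proof}

\begin{remark}
The last term of \eqref{eq:ac} is the counterpart of the $O(1/\beta)$ bias found in \cite{ZY}. For $\zeta=0$ one can avoid tuning $\beta$ by maximizing $\min\{f(\rho,\pi):f\in\F,\ L(f,\pi)\le\iota\}$ over $\pi\in\Pi$. By \eqref{eq:upper}, this minimum is at most $J(\pi)$ for every $\pi$. By \eqref{eq:lower}, it is at least $J(\pi)-18\sqrt{MH^3\iota}$ for covered $\pi$. The same rate is therefore attained without knowledge of $p$ or $C$.
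\end{remark}

\subsection{Estimate for the greedy method}\label{sec:greedy}

We now drop \eqref{eq:real} and make no assumption on $\F$.

\begin{theorem}\label{thm:greedy}
Suppose that every policy is $(p,C)$-covered, and let $\zeta=\min_{f\in\F}\|\ell_f^\star\|$. With probability at least $1-\delta$, the greedy method satisfies
\begin{align}
\max_{\sigma=\pm1}R\big(\sigma(\hat f-Q^*)\big)&\le15H\sqrt M\,\zeta+18\sqrt{MH^3\iota},\label{eq:value}\\
J(\pi^*)-J(\hat\pi)&\le30H^2\sqrt M\,\zeta+36\sqrt{MH^5\iota}.\label{eq:policy}
\end{align}
In particular, if $Q^*\in\F$, then $\hat\pi$ is $\eps$-optimal with $n=\tilde O(MH^5\log(|\F|/\delta)/\eps^2)$.
\end{theorem}

\begin{proof}
Let $f^\circ\in\F$ attain $\zeta$. By \eqref{eq:upper}, $L(\hat f,\star)\le L(f^\circ,\star)\le\zeta^2/H+\iota$. Hence \eqref{eq:lower} gives
\[
R(\sigma(\hat f-f^\circ))\le H\sqrt C\zeta+\sqrt{150}\,H\sqrt M\zeta+\sqrt{300MH^3\iota}.
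\]
Next apply Lemma \ref{lem:var} with $f=f^\circ$, $f'=Q^*$ and $\lambda=0$. Since $\ell^\star_{Q^*}=0$,
\begin{equation}\label{eq:ideal}
R(\sigma(f^\circ-Q^*))\le H\,\E[\sigma w\,\ell^\star_{f^\circ}]\le H\sqrt C\zeta .
\end{equation}
Subadditivity of $R$ proves \eqref{eq:value}.

Let $(s_t)$ be the state sequence generated by $\hat\pi$ from $\rho$. The performance difference identity and the greediness of $\hat\pi$ give
\begin{align*}
J(\pi^*)-J(\hat\pi)&=\sum_{t\ge0}\g^t\,\E^{\hat\pi}\big[Q^*(s_t,\pi^*)-Q^*(s_t,\hat\pi)\big]\\
&\le\sum_{t\ge0}\g^t\,\E^{\hat\pi}\big[(Q^*-\hat f)(s_t,\pi^*)+(\hat f-Q^*)(s_t,\hat\pi)\big].
\end{align*}
By induction on $t$, the law of $(s_t,a)$, with $a$ drawn from any policy at $s_t$, has a density in $\W$. The sum is thus at most $H[R(Q^*-\hat f)+R(\hat f-Q^*)]$, which proves \eqref{eq:policy}.
\end{proof}

The critic $f^\circ$ is what Bellman residual minimization would return with double sampling and unlimited data. For $p=\infty$, the first term of \eqref{eq:value} matches its guarantee \eqref{eq:ideal} up to a constant.

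\section{Lower Bounds}\label{sec:lower}

Throughout this section,
\[
p\in[2,\infty],\qquad C\ge80,\qquad\g\ge1/2,\qquad0<\eps\le H/1000,\qquad0<\delta\le1/16,
\]
and $c$ denotes a positive absolute constant. A learner \emph{succeeds} on a family of MDPs if, on each member, it returns an $\eps$-optimal stationary policy with probability at least $1-\delta$. It may know the family, $\mu$ and the rewards.

\subsection{Common ingredients}

Both constructions have a finite state space and actions $\{\pm1\}$, with $\mu(a|s)=1/2$. The two actions have the same effect unless stated otherwise. For convenience we subtract $1/2$ from all rewards and $H/2$ from all values. Rewards that are not mentioned are zero after this shift.

There are two absorbing states $G^\pm$ with rewards $\pm1/2$. A \emph{lottery} with bias $z$ moves to $G^\pm$ with probability $1/2\pm z$, and so has value $\g Hz$. A \emph{waiting state} stays in place with probability $\g$ and otherwise moves to a lottery. If that lottery has mean bias $z$, the value of the waiting state is
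\begin{equation}\label{eq:wait}
\theta Hz,\qquad\text{where }\theta=\frac{\g^2}{1+\g}\ge\frac16 .
\end{equation}

Put
\[
m=\frac4{HM}\le\frac1{40},\qquad\eta=\frac{13\eps}H\le0.013 .
\]
The lottery states that follow a given waiting state will have total $\mu$-mass $m$. In both constructions, $\rho^\pi$ and each $P^\pi(\cdot|x)$ will give the lottery states probability at most $1/H$. Their density $w$ will be at most $2/(Hm)=M/2$ there, and at most $40$ elsewhere. For $p<\infty$ it follows that
\[
\E w^p\le40^{p-1}+\frac1H\Big(\frac M2\Big)^{p-1}\le2\Big(\frac C2\Big)^{p-1}\le C^{p-1}.
\]
For $p=\infty$, condition \eqref{eq:XJ} will hold with $C_A=2$ and $C_S=C/2$. In either case every policy is $(p,C)$-covered, by Proposition \ref{prop:ex}(i).

We use three standard facts \cite{Tsy}. Two Bernoulli laws with parameters $y,y'\in[1/4,3/4]$ have Kullback--Leibler divergence at most $6(y-y')^2$. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Finally, any test between two laws errs, under at least one of them, with probability at least
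\begin{equation}\label{eq:BH}
\tfrac14e^{-\mathrm{KL}} .
\end{equation}

\subsection{Lower bound for actor-critic methods}

The first bound is a standard tabular argument. It shows that Theorem \ref{thm:ac} is sharp in all parameters, up to logarithmic factors in $n$.

\begin{theorem}\label{thm:lb1}
For every $N\ge4$ there are classes with $|\F|,|\Pi|\le N$ and a family of MDPs with the following properties. In each member, every policy is $(p,C)$-covered, $\Pi$ contains an optimal policy, and $Q^\pi\in\F$ for all $\pi\in\Pi$. Any learner that succeeds on the family needs
\[
n\ge c\,\frac{MH^3\log(N/\delta)}{\eps^2}
\]
samples, even if each sample comes with two independent successors.
\end{theorem}

\begin{proof}
Let $1\le K\le\log_4N$ be an integer and $\tau\in\{\pm1\}^K$. The initial state is a waiting state $Y$, which exits to a uniformly chosen state among $Z_1,\dots,Z_K$. Action $a$ at $Z_j$ is a lottery with bias $a\tau_j\eta$. Give mass $m/K$ to each $Z_j$ and mass $(1-m)/3$ to each of $Y,G^+,G^-$. The density bounds above hold. Let $\Pi$ consist of the $2^K$ deterministic choices of actions at $Z_1,\dots,Z_K$, and let $\F$ consist of their $Q$-functions for all $\tau$. Then $|\F|\le4^K$.

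Let $q$ be the probability that the returned policy takes action $-\tau_j$ at $Z_j$, averaged over $j$. By \eqref{eq:wait}, its loss is $2\theta H\eta q$, which exceeds $\eps$ if $q\ge1/4$. Changing one coordinate of $\tau$ changes the law of the doubly sampled data by a divergence of at most $48nm\eta^2/K$.

Take $K=\lfloor\log_4N\rfloor$ and $\tau$ uniform. If this divergence were at most $1/8$, Pinsker's inequality applied to each coordinate would show that $q$ has mean at least $3/8$. Then $q\ge1/4$ with probability at least $1/6>\delta$. Success therefore requires $n\ge K/(384m\eta^2)$.

For $K=1$, \eqref{eq:BH} shows that success requires $48nm\eta^2\ge\log(1/(4\delta))\ge\frac12\log(1/\delta)$. Since $1/(m\eta^2)=MH^3/(676\eps^2)$, the better of these two families proves the theorem.
\end{proof}

\subsection{Lower bound when only $Q^*$ is realizable}

In the next construction, a decision worth about $\eps/H$ is repeated about $H$ times. Its direct effect is concealed by a planted subset of states, a device due to \cite{FKSX}. The learner can then identify the right action only by estimating, to accuracy $\eps/H$, the value of a waiting state that no policy reaches.

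\begin{theorem}\label{thm:lb2}
There are a class with $|\F|=2$ and a family of MDPs with the following properties. In each member, every policy is $(p,C)$-covered, $Q^*\in\F$, and every state-action distribution reachable from $\rho$ has density at most $40$. Any learner that succeeds on the family needs
\[
n\ge c\,\frac{MH^5\log(1/\delta)}{\eps^2}.
\]
\end{theorem}

\begin{proof}
\emph{The family.} Let $K$ be a large even integer. A member is indexed by a sign $\tau$ and a set $I\subset\{1,\dots,K\}$ of size $K/2$. The initial state is $O$, and the transitions are as follows, for $a=\pm1$.
\begin{itemize}
\item Action $a$ at $O$ leads to $X^a_j$, with $j$ uniform in $I$.
\item For $j\in I$, the state $X_j^a$ moves to $U^\pm$ with probability $1/2\pm a\tau\eta$.
\item For $j\notin I$, it moves to $U^\pm$ with probability $1/4\mp a\tau\eta$, and to $Y^a$ with probability $1/2$.
\item The states $U^\pm$ have rewards $\pm1/2$ and return to $O$.
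\item $Y^a$ is a waiting state, followed by a lottery $Z^a$ with bias $z_a$.
\end{itemize}
Here
\[
z_a=\frac{4a\tau\eta+\g v}{\theta H},\qquad v=\frac{\g^2\eta}{1-\g^3}\in\Big[\frac{\eta H}7,\ \eta H\Big].
\]
Note that $|z_a|\le18\eta\le1/4$.

Give mass $m$ to each of $Z^\pm$. Divide the remaining mass equally among $O$, $U^\pm$, $Y^\pm$, $G^\pm$ and the two groups $\{X_j^\pm\}_j$, uniformly within each group. Each of these nine shares is at least $1/10$, so the density bounds above hold. The states $Z^\pm$ are not reachable from $O$, so all reachable distributions have density at most $40$.

\emph{Realizability.} Assign the value $v$ to $O$. Then $U^\pm$ has value $\pm1/2+\g v$, and $Y^a$ has value $4a\tau\eta+\g v$ by \eqref{eq:wait}. For $j\in I$, the value of $X_j^a$ is $\g(a\tau\eta+\g v)$. For $j\notin I$, it is
\[
\g\Big(-a\tau\eta+\frac{\g v}2+\frac{4a\tau\eta+\g v}2\Big)=\g(a\tau\eta+\g v).
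\]
Action $a$ at $O$ has value $\g^2(a\tau\eta+\g v)$, whose maximum over $a$ is $v$. These values thus solve the optimality equation. Hence $Q^*$ depends on $\tau$ but not on $I$, and we let $\F$ consist of its two possible values.

A policy that takes action $-\tau$ at $O$ with probability $q$ has return $(1-2q)v$. For $q\ge1/2$ its loss is at least $v>\eps$. A successful learner therefore determines $\tau$ with error probability at most $\delta$.

\emph{Indistinguishability.} Let $\bar P_\tau$ be the law of one sample in the following averaged model. Action $a$ at $O$ leads to $X_j^a$ with $j$ uniform in $\{1,\dots,K\}$. Every $X^a_j$ moves to each of $U^\pm$ with probability $3/8$, and to $Y^a$ with probability $1/4$. All other transitions are unchanged.

Draw $I$ uniformly at random. Each sample involves at most one index $j$. Condition on the first $i-1$ samples and on which of their indices belong to $I$. Then $I$ is uniform among the sets consistent with these memberships. The $i$-th sample repeats an earlier index with probability $O(n/K)$. A new index is uniform among the unseen ones. When the sample starts from $X^a_j$ with $j$ new, that index lies in $I$ with probability $1/2+O(n/K)$. The conditional law of the $i$-th sample is therefore within $O(n/K)$ of $\bar P_\tau$ in total variation. Summing over $i$, the law of the data is within $O(n^2/K)$ of $\bar P_\tau^{\otimes n}$.

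The laws $\bar P_+$ and $\bar P_-$ differ only at $Z^\pm$, where the biases differ by $8\eta/(\theta H)\le48\eta/H$. Hence
\[
\mathrm{KL}\big(\bar P_+^{\otimes n}\,\|\,\bar P_-^{\otimes n}\big)\le12\,nm\Big(\frac{48\eta}H\Big)^2=O\Big(\frac{n\eps^2}{MH^5}\Big).
\]
If $n<cMH^5\log(1/\delta)/\eps^2$ with $c$ small enough, this is at most $\frac14\log(1/\delta)$. By \eqref{eq:BH}, any test for $\tau$ then errs with probability at least
\[
\tfrac14\delta^{1/4}-O(n^2/K)\ge2\delta-O(n^2/K)
\]
for some $\tau$ and some $I$. For $K$ large enough this exceeds $\delta$ for all such $n$.
\end{proof}

\begin{remark}
Theorems \ref{thm:greedy} and \ref{thm:lb2} determine the dependence on $C$, $p$, $H$, $\eps$ and $\delta$, up to logarithmic factors in $n$. They also show that $C$ cannot be replaced by the concentrability coefficient. One gap remains. The term $\log|\F|$ is multiplied by $H^5$ in Theorem \ref{thm:greedy}, but only by $H^3$ in our lower bounds. We do not know its exact coefficient when $\log|\F|$ is much larger than $\log(1/\delta)$.
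\end{remark}

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Let $p'$ be the conjugate exponent of $p$. By duality, a probability measure $\nu$ has a density in $\W$ if and only if
\[
\int g\,d\nu\le C^{1/p'}\|g\|_{L^{p'}(\mu)}\qquad\text{for all bounded }g\ge0 .
\]
This property is preserved by mixtures, which proves (i). Under \eqref{eq:XJ}, the densities of $\rho^\pi$ and $P^\pi(\cdot|x)$ are at most $C_SC_A$, so (i) applies.

Under (ii), Jensen's inequality shows that $P^\pi$ does not increase the norm of $L^{p'}(\mu)$. The displayed property thus passes from $\nu$ to $\nu P^\pi$.

Under (iii), let $w\in\W$. Jensen's inequality under $w\mu$ gives $\|w\|_{L^{q/(q-1)}(\mu)}\le C^{1/q}$. By H\"older's inequality,
\[
\E[wP^\pi g]\le C^{1/q}K\|g\|\le C^{1/2}\|g\|,
\]
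as required.

For \eqref{eq:gauss}, put $\alpha=\sqrt{1-\kappa^2}$ and $U\varphi(s)=\E_\omega\varphi(\alpha s+\kappa\omega)$. Nelson's theorem \cite{Nelson} states that, for the standard Gaussian measure in any dimension,
\[
\|U\varphi\|_{1+(t-1)/\alpha^2}\le\|\varphi\|_t\qquad(t>1).
\]
Given $g$, let $G(s)=\sum_a\pi(a|s)|g(s,a)|$, so that $\|G\|_2^2\le C_A\|g\|^2$. A Gaussian change of variables and H\"older's inequality with exponents $3/2$ and $3$ give, with $b=b(s,a)$,
\[
|P^\pi g(s,a)|\le\E_\omega\Big[G(\alpha s+\kappa\omega)\,e^{\langle b,\omega\rangle/\kappa-|b|^2/(2\kappa^2)}\Big]\le e^{B^2/\kappa^2}\big(U(G^{3/2})(s)\big)^{2/3}.
\]
Nelson's theorem with $t=4/3$ now yields the inequality in (iii), with
\[
q=\frac32+\frac1{2\alpha^2},\qquad K^2=C_Ae^{2B^2/\kappa^2}.
\]
Since $q/(q-2)=1+4\alpha^2/\kappa^2\le4/\kappa^2$, the stated $C$ is large enough. Finally, $\rho^\pi$ has density at most $C_A\le C$. \qed

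\subsection{The monotone maximizer in Lemma \ref{lem:mono}}\label{app:mono}

If $C=1$, then $\W=\{1\}$ and we take $h_0=1$. Assume $C>1$.

For $p=\infty$, choose $t$ with $\mu(g>t)\le1/C\le\mu(g\ge t)$. Let $w=C\one_{g>t}+c_0\one_{g=t}$, where $c_0\in[0,C]$ is chosen so that $\E w=1$. For every $w'\in\W$ we have $(w-w')(g-t)\ge0$ almost everywhere. Hence $\E[wg]\ge\E[w'g]$.

For $p<\infty$, let $t^*$ be the essential supremum of $g$. If $\mu(g=t^*)\ge1/C$, then $w=\one_{g\ge t^*}/\mu(g=t^*)$ belongs to $\W$ and attains the largest possible value $t^*$. Otherwise define, for $t<t^*$,
\[
w_t=\frac{(g-t)_+^{1/(p-1)}}{\E\,(g-t)_+^{1/(p-1)}} .
\]
The map $t\mapsto\E w_t^p$ is continuous and tends to $1$ as $t\to-\infty$. By H\"older's inequality it is at least $\mu(g>t)^{1-p}$, which exceeds $C^{p-1}$ for $t$ close to $t^*$. Hence $\E w_t^p=C^{p-1}$ for some $t$. For this $t$ and every $w'\in\W$, H\"older's inequality and its equality case give
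\[
\E[w'g]\le t+C^{1/p'}\|(g-t)_+\|_{L^{p'}(\mu)}=t+\E[w_t(g-t)_+]=\E[w_tg].
\]
In every case the maximizer is a nonnegative nondecreasing function of $g$. \qed

\end{document}
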